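# On the Critical Learning Rate of Wide and Deep Layer-Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep normalized networks can be spoiled by a first learning rate that is too high. This has been explained through effective learning rates (ELRs), using a scalar model of weight norms. We analyze the first SGD step on the network itself. We consider plain networks of depth $L$ and width $n\ge L^3$ with Gaussian weights, leaky ReLUs followed by LayerNorm, and a fixed readout. The first mini-batch has fixed size and nearly orthogonal inputs. Initially, gradients grow by a factor $\alpha>1$ per layer.

Write the learning rate as $\alpha^{m-L}$ with $0\le m\le L$. If $m\le c\sqrt L$, the Jacobian at any given input is still exponentially large after the step. If $m\ge C\max(\sqrt L,L/\log n)$, the network becomes a lookup table. Away from cell boundaries, it is constant on each Voronoi cell of the mini-batch, with inputs taken up to sign, to within $\exp(-cm\min(m,\log n))$. The ELR spread grows to at least the inverse of this number. For $\log n\ge\sqrt L$, the critical learning rate is therefore $\alpha^{-L+\Theta(\sqrt L)}$. For learning rates above a constant, the table is the nearest-neighbor classifier of the mini-batch, and this also holds for ordinary ReLUs. The collapsed hidden features survive for exponentially long under gradient descent with sufficient decrease.

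## 1. Introduction

Much of the success of neural networks comes from depth, and so does much of the difficulty of training them. Normalization layers keep the forward signal at a fixed scale. Without residual connections, however, they can make gradients grow exponentially from the output towards the input (Yang et al., 2019). A learning rate that suits the top layers is then far too large for the bottom ones.

Practice avoids the problem with residual connections and learning rate warm-up. When both are omitted, a run can be damaged by its first updates and fail to recover (Ali Mehmeti-Göpel & Wand, 2024), although normalization keeps every hidden activation bounded. This paper asks how large the first step may be, and which function the network computes when the step is too large. We study both questions for wide layer-normalized networks and a small, nearly orthogonal first batch.

## 2. Related Work and Contributions

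Poole et al. (2016) described the ordered and chaotic phases of random networks, and Yang et al. (2019) showed in a mean-field analysis that BatchNorm makes gradients explode. Arora et al. (2019) proved that the growth of scale-invariant weights tunes their learning rates automatically. Ali Mehmeti-Göpel and Wand (2024), our starting point, turned this into a scalar recurrence for each layer's ELR, the ratio of gradient norm to weight norm. They assume that the *base gradient*, the gradient norm with the effect of the weight scale removed, stays constant. From this they derive a critical learning rate and a subcritical warm-up. In their experiments the real threshold is lower than predicted, the gradients of lower layers fall far below the prediction, and the resulting spread does not recover.

Warm-up has also been explained through sharpness (Kalra & Barkeshli, 2024), update sizes (Kosson et al., 2024) and generalized smoothness (Liu et al., 2025; Alimisis et al., 2025). The effect of one large step is well understood for two-layer networks (Ba et al., 2022; Dandi et al., 2024). Yang and Hu (2021) constructed feature-learning limits at fixed depth, and Yang et al. (2023) argued that updates should be measured in operator norm.

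Two further works are close to ours. Hajjar et al. (2021) showed, at infinite width and fixed depth, that after a large first step the low-rank update takes the place of the initial hidden weights. We build on this observation. Radhakrishnan et al. (2022) obtained nearest-neighbor classifiers as infinite-depth limits of the neural tangent kernel. Their result needs an activation with $\mathbb E\phi=\mathbb E\phi'=0$, which excludes ReLUs, and the features do not move. To our knowledge, no earlier work identifies what a deep normalized network computes after a large step on all its layers, or locates the learning rate at which its behavior changes.

We do this with true gradients, at finite width, and with no assumption on base gradients. In the setting of Section 3.1, we prove that:

- small steps leave a leaky ReLU network chaotic (Theorem 3.7);
- larger steps collapse it to a lookup table and widen its ELR spread super-exponentially in the number of affected layers (Theorem 3.8), with thresholds of matching order when $\log n\ge\sqrt L$ (Corollary 3.9);
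- steps that are large in every layer produce a nearest-neighbor classifier, for ReLU and leaky ReLU, even if all ELRs are forced to be equal (Theorem 3.10);
- two natural forms of further training preserve the collapse for a long time (Theorem 4.3).

The mechanism is that each overwritten layer holds a winner-take-all contest among the examples of the first batch.

## 3. The First Step and Its Dynamics in Depth

The gradient of a weight matrix on $B$ examples has rank at most $B$. A layer dominated by this gradient sees its input only through $B$ overlaps with the features that the batch had *before* the step. We follow these overlaps from layer to layer.

### 3.1. Setting

On $\mathbb R^n$ we use $\langle u,u'\rangle=\frac1n\sum_iu_iu_i'$ and its norm $|u|$. On $\mathbb R^B$, $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|$ for the operator norm and $u\otimes u'$ for the map $z\mapsto u\langle u',z\rangle$, whose Frobenius norm is $|u||u'|$.

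Let $\phi(z)=\max(z,az)$ with $0\le a<1$, and set $\phi'(0)=a$. For an input $h_0=x\in\mathbb R^n$ with $|x|=1$, the network computes

$$z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\frac{\phi(z_\ell)-\langle\phi(z_\ell),\mathbf 1\rangle\mathbf 1}{s_\ell},\qquad f(x)=\langle v,h_L\rangle,$$

where $s_\ell$ is chosen so that $|h_\ell|=1$. Inputs of lower dimension can be padded with zeros. The entries of the $W_\ell$ are independent $\mathcal N(0,1/n)$. The readout $v$ has independent $\mathcal N(0,1)$ entries and is not trained.

For a standard Gaussian $Z$, put

$$\mu^2=\mathbb E\phi'(Z)^2,\qquad\sigma^2=\operatorname{Var}\phi(Z),\qquad\psi=\frac{\phi-\mathbb E\phi(Z)}{\sigma},\qquad\alpha=\frac\mu\sigma .$$

Since $\mathbb E\phi(Z)^2=\mu^2$ and $\mathbb E\phi(Z)>0$, we have $\alpha>1$. For ReLU, $\alpha=\sqrt{\pi/(\pi-1)}$, the rate known for BatchNorm with large batches.

Let $D_\ell=\operatorname{diag}\phi'(z_\ell)$, and let $P_\ell$ project onto the orthogonal complement of $\mathbf 1$ and $h_\ell$. The Jacobian of layer $\ell$ is $J_\ell=P_\ell D_\ell W_\ell/s_\ell$, and we write $J(x)=J_L\cdots J_1$. The backward pass is

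$$\xi_L=v,\qquad\delta_\ell=\frac{D_\ell P_\ell\xi_\ell}{s_\ell},\qquad\xi_{\ell-1}=W_\ell^\top\delta_\ell,\qquad\nabla_{W_\ell}f=\delta_\ell\otimes h_{\ell-1}.$$

The ELR of layer $\ell$ at $x$ is $E_\ell(x)=\|\nabla_{W_\ell}f(x)\|_F/\|W_\ell\|_F$. We omit the derivative of the loss, which is common to all layers. The *spread* is the ratio of the largest ELR to the smallest.

The first batch consists of $B\ge2$ fixed unit inputs $x_b$ with labels $y_b=\pm1$ and $|\langle x_b,x_{b'}\rangle|\le\eta$ for $b\ne b'$. A subscript $b$ marks a quantity computed on $x_b$ at initialization. The loss $\mathcal L\ge0$ is $C^2$ with $\mathcal L'(0)=-1$, which covers the logistic and square losses after rescaling. We take one gradient step of size $\lambda$ on $\frac1B\sum_b\mathcal L(y_bf(x_b))$. A superscript $+$ marks the updated network.

**Standing assumptions.** Fix a margin $\gamma\in(0,\frac12]$. Constants $c,C>0$ depend only on $a,B,\gamma,\mathcal L$ and may change from line to line, and $\asymp$ means equality up to such constants. We assume $L\ge C$, $n\ge L^3$ and $\eta\le c$. "With high probability" means with probability at least $1-1/n$ over the initialization.

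**Definition 3.1 (Supercritical Depth and Cells).** Let $m$ be the largest integer in $[1,L]$ with $\lambda\ge\alpha^{m-L}$, and let $m=0$ if there is none. Put

$$M=\lfloor2m/3\rfloor,\qquad Q=m\min(m,\log n).$$

The *cell* $\mathcal V_w$ of example $w$ is the set of unit inputs $x$ with

$$|\langle x_b,x\rangle|\le(1-\gamma)|\langle x_w,x\rangle|\quad\text{for all }b\ne w\tag{1}$$

and $|\langle x_w,x\rangle|\ge\alpha^{-m/4}$.

These are the Voronoi cells of the pairs $\pm x_b$, with a margin removed. In particular $x_w\in\mathcal V_w$.

### 3.2. Gradients at Initialization

Put $r_b=-\mathcal L'(y_bf(x_b))$, and rescale the backward vectors as

$$\bar\xi_{\ell,b}=y_b\alpha^{\ell-L}\xi_{\ell,b},\qquad d_{\ell,b}=r_by_b\sigma\alpha^{\ell-L}\delta_{\ell,b}.$$

The step is then exactly

$$W_\ell^+=W_\ell+\theta_\ell S_\ell,\qquad S_\ell=\sum_bd_{\ell,b}\otimes h_{\ell-1,b},\qquad\theta_\ell=\frac{\lambda\alpha^{L-\ell}}{B\sigma}.\tag{2}$$

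If $m\ge1$, then $\theta_\ell\ge c\alpha^{m-\ell}$, so the update dominates roughly the first $m$ layers.

With the weights fixed, we identify a vector $u\in\mathbb R^n$ with the random variable $u_I$, where $I$ is a uniformly random neuron. Then $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. Errors $O(\cdot)$ between vectors or random variables are measured in this norm.

**Proposition 3.2 (Gaussian Description of the Update).** *With high probability, $|v|\le2$ and the following holds for every $\ell$. We have $\|W_\ell\|\le3$ and $\|W_\ell\|_F^2\asymp n$. The index $I$ can be coupled with independent vectors $Z\sim\mathcal N(0,\mathrm{Id}_B)$ and $X\sim\mathcal N(0,R_\ell)$ so that*

$$z_{\ell,b}-Z_b,\qquad h_{\ell,b}-\psi(Z_b),\qquad\bar\xi_{\ell,b}-X_b,\qquad d_{\ell,b}-\phi'(Z_b)X_b$$

*all have norm at most $\omega_\ell=C(\eta^{1/6}e^{-c\ell}+n^{-c})$. The matrix $R_\ell$ has unit diagonal, and its other entries are at most $\rho_\ell=C(e^{-c(L-\ell)}+n^{-c})$ in absolute value.*

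We prove this in Appendix A and work on this event from now on. It gives $\|S_\ell\|\asymp\|S_\ell\|_F\asymp1$ and

$$E_\ell(x_b)\asymp\alpha^{L-\ell}/\sqrt n.\tag{3}$$

The initial spread is thus of order $\alpha^L$.

We also need a bound on changes of the gates $\phi'$. Suppose that $Y$ has a bounded density and $\tilde Y=Y+O(\zeta)$. The gates differ only if $|Y|\le\zeta^{2/3}$ or $|Y-\tilde Y|\ge\zeta^{2/3}$ pointwise, which has probability $O(\zeta^{2/3})$. By Cauchy–Schwarz, for any $T$ with bounded fourth moment,

$$\phi'(\tilde Y)\,T=\phi'(Y)\,T+O(\zeta^{1/6}).\tag{4}$$

### 3.3. Every Overwritten Layer Amplifies the Winner

Suppose that the input of layer $\ell$ has overlaps $k\in\mathbb R^B$ with the old features $h_{\ell-1,b}$. By Proposition 3.2, $S_\ell$ maps it approximately to

$$Y_k=\sum_bk_b\,\phi'(Z_b)X_b .$$

The next overlaps are then approximately proportional to $F_b^R(k)=\mathbb E[\psi(Z_b)\phi(Y_k)]$, where $X\sim\mathcal N(0,R)$. We write $F$ when $R=\mathrm{Id}$. For a fixed index $w$, let

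$$t(k)=\max_{b\ne w}\frac{|k_b|}{|k_w|},\qquad\Phi(t)=\frac t{(1-t)^2}.$$

**Proposition 3.3 (Winner Takes All).** *If $t(k)<1$, then $F_w(k)\ge c|k|$, $t(F(k))<1$, and*

$$\Phi\big(t(F(k))\big)\le\tfrac12\,\Phi\big(t(k)\big).$$

*If $R$ is a correlation matrix whose off-diagonal entries are at most $\rho$ in absolute value, then $|F^R(k)-F(k)|\le C\rho\,t(k)|k|$.*

*Proof.* Let $R=\mathrm{Id}$. Given $Z$, the variable $Y_k$ is a centered Gaussian with variance $V=\sum_bk_b^2\phi'(Z_b)^2$. Hence

$$F_b=\frac{1-a}{\sqrt{2\pi}}\,\mathbb E\big[\psi(Z_b)\sqrt V\big].$$

The variance $V$ depends only on the signs of $Z$, and $\mathbb E[\psi(Z_b)\mid\operatorname{sign}Z_b]$ is a positive multiple of that sign. Writing $V_{b,\pm}$ for $V$ with the sign of $Z_b$ set to $\pm$, we get

$$F_b=c_1\,\mathbb E\big[\sqrt{V_{b,+}}-\sqrt{V_{b,-}}\big]\ge c_1\frac{(1-a^2)k_b^2}{2|k|}$$

for a constant $c_1>0$. So $F_b\ge0$ and $F_w\ge c|k|$.

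Fix $b\ne w$. Put $p=(1-a^2)k_b^2$, $q=(1-a^2)k_w^2$ and $t=\sqrt{p/q}$. Let $U$ be the value of $V$ with the signs of $Z_b$ and $Z_w$ set to $-$, and let $g(y)=\sqrt{U+y}$. Averaging over these two signs gives

$$F_w-F_b=c_1\mathbb E[g(q)-g(p)],\qquad F_w+F_b=c_1\mathbb E[g(p+q)-g(0)].$$

For every value of $U$,

$$\frac{g(q)-g(p)}{g(p+q)-g(0)}=\frac{q-p}{q+p}\cdot\frac{g(p+q)+g(0)}{g(p)+g(q)}.$$

The last factor equals

$$1-\frac1{4(g(p)+g(q))}\int_0^p\!\!\int_0^q(U+y+y')^{-3/2}\,dy\,dy'.$$

This is nondecreasing in $U$, so it is at least its value $\sqrt{1+t^2}/(1+t)$ at $U=0$. Therefore

$$\frac{F_w-F_b}{F_w+F_b}\ge\frac{1-t}{\sqrt{1+t^2}},\qquad 4\Phi\Big(\frac{F_b}{F_w}\Big)=\Big(\frac{F_w+F_b}{F_w-F_b}\Big)^2-1\le2\Phi(t).$$

Since $\Phi$ is increasing, we can take the maximum over $b$.

For general $R$, the conditional variance gains the terms $R_{bb'}k_bk_{b'}\phi'(Z_b)\phi'(Z_{b'})$ with $b\ne b'$. One index in each term differs from $w$, so the term is at most $\rho\,t(k)|k|\sqrt V$ in absolute value. The standard deviation thus changes by at most $B^2\rho\,t(k)|k|$. ∎

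### 3.4. Propagation Through Depth

We now add finite-width errors and an arbitrary perturbation of the weights. The results of this section hold simultaneously for all admissible inputs and perturbations.

**Proposition 3.4 (The Winner Propagates).** *There are constants $\varepsilon_0,c_0>0$ with the following property. Let the first $\ell^*$ weight matrices of a network be $\vartheta_\ell(S_\ell+A_\ell)$, with $\vartheta_\ell>0$ and $\|A_\ell\|\le\varepsilon\le\varepsilon_0$. Let $u_\ell$ be its features on a unit input $u_0$, and put $k^\ell=(\langle h_{\ell,b},u_\ell\rangle)_b$ and $t_\ell=t(k^\ell)$. Suppose that $t_0\le1-\gamma$ and $\|A_1\|\le\varepsilon|k^0|$. Then, in this network and for $1\le\ell\le\ell^*$:*

1. *$k^\ell_w\ge c_0$ and $t_\ell\le1-\gamma$;*
2. *$t_\ell\le C(e^{-c\ell}+n^{-c}+\varepsilon)$;*
3. *$s_\ell\asymp\vartheta_\ell|k^{\ell-1}|$ and $\|J_\ell\|\le C/|k^{\ell-1}|$.*

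*For $\ell\ge2$, the same holds if $u_1$ is replaced by any point of the convex set*

$$\mathcal C_w=\big\{u:\ |u|\le1,\ \langle h_{1,w},u\rangle\ge c_0,\ |\langle h_{1,b},u\rangle|\le(1-\gamma)\langle h_{1,w},u\rangle\text{ for }b\ne w\big\}.$$

*Proof.* We use induction on $\ell$. Let $\hat k=k^{\ell-1}/|k^{\ell-1}|$. By scale invariance, we may replace the pre-activation by

$$\hat z=\frac{(S_\ell+A_\ell)u_{\ell-1}}{|k^{\ell-1}|}=Y_{\hat k}+O(\omega_\ell+\varepsilon).\tag{5}$$

Let $\hat s$ be the standard deviation of $\phi(\hat z)$. Since $h_{\ell,b}$ is centered, Propositions 3.2 and 3.3 give

$$\hat s\,k_b^\ell=\langle h_{\ell,b},\phi(\hat z)\rangle=F_b(\hat k)+O(\omega_\ell+\varepsilon+\rho_\ell t_{\ell-1}).$$

Suppose that the error is below a small constant. Then $\hat s\,k_w^\ell\ge c$. As $k_w^\ell\le1$ and $\hat s\le|\hat z|\le C$, we get $\hat s\asymp1$ and $k^\ell_w\ge c_0$. This also proves statement 3. Moreover,

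$$t_\ell\le t^*+e_\ell,\qquad t^*=t(F(\hat k))\le t_{\ell-1},\qquad e_\ell=C(\omega_\ell+\varepsilon+\rho_\ell t_{\ell-1}).$$

Choose a large constant $j$. For $\ell\le L-j$, the error is as small as we need, and in particular $e_\ell\le\gamma/10\le(1-t^*)/10$. Then

$$\Phi(t_\ell)\le\frac{t^*+e_\ell}{0.81(1-t^*)^2}\le\tfrac32\Phi(t^*)+5e_\ell\le\tfrac34\Phi(t_{\ell-1})+5e_\ell .$$

The middle inequality uses $(1-t^*)^2\ge\frac14$ when $t^*\le\frac12$, and $e_\ell\le t^*/10$ otherwise. Since $\Phi(1-\gamma)\ge2$, the bound $t_\ell\le1-\gamma$ is preserved. Since $t\le\Phi(t)$ and $\rho_\ell$ is small, we also have

$$\Phi(t_\ell)\le\tfrac45\Phi(t_{\ell-1})+C(\omega_\ell+\varepsilon).$$

Iterating proves statement 2 up to layer $L-j$.

In the last $j$ layers we use $t_\ell\le C(t_{\ell-1}+\omega_\ell+\varepsilon)$, which costs a constant factor in total. The errors there stay small because $L$ is large and $\varepsilon_0$ is small. From layer 2 on, the induction has used only that $u_1\in\mathcal C_w$. ∎

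**Proposition 3.5 (Pairs of Layers Contract).** *Let $a>0$. In the situation of Proposition 3.4, for $2\le\ell<\ell^*$,*

$$\|J_{\ell+1}J_\ell\|\le C\zeta^{1/6},\qquad\zeta=t_{\ell-1}+\omega_\ell+\rho_\ell+\varepsilon .$$

*Proof.* We may assume $\zeta\le1$. Each of the two Jacobians is a bounded multiple of $PD(S+A)$, so

$$\|J_{\ell+1}J_\ell\|\le C\varepsilon+C\max_{b,b'}\big|\langle h_{\ell,b},P_\ell D_\ell d_{\ell,b'}\rangle\big| .$$

By (5), $\hat z$ is within $O(\zeta)$ of both $d_{\ell,w}$ and $Y=\phi'(Z_w)X_w$.

Homogeneity gives $P_\ell D_\ell\hat z=P_\ell\phi(\hat z)=0$. The terms with $b'=w$ are therefore $O(\zeta)$.

Now let $b'\ne w$. The vector $P_\ell h_{\ell,b}=h_{\ell,b}-k_b^\ell u_\ell$ is within $O(\zeta)$ of a function of $(Z,X_w)$. Since $a>0$, the variable $Y$ has a bounded density, and (4) gives

$$D_\ell d_{\ell,b'}=\phi'(Y)\phi'(Z_{b'})X_{b'}+O(\zeta^{1/6}).$$

Finally, $\mathbb E[X_{b'}\mid Z,X_w]=(R_\ell)_{b'w}X_w$. The inner product is thus $O(\rho_\ell+\zeta^{1/6})$. ∎

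### 3.5. Analysis for Small Learning Rates

Layers above $m$ barely move. They still cannot be treated as freshly initialized, because their input now depends on their own weights through the backward pass. The next proposition measures this dependence by the overlaps

$$o_b^\ell=\langle\bar\xi_{\ell,b},h_\ell^+(x)\rangle .$$

**Proposition 3.6 (Remaining Randomness).** *Let $a>0$ and fix a unit input $x$. With high probability, the following holds along its forward pass in the updated network.*

1. *$a/3\le s_\ell^+\le C(1+\theta_\ell)$ for all $\ell$.*
2. *$\|J^+(x)\|\ge\frac12\prod_\ell\chi_\ell$, where $\chi_\ell=|\phi'(z_\ell^+)|/s_\ell^+$.*
3. *For each $\ell$ there are a coupling as in Proposition 3.2, a further independent standard Gaussian $G$, and a unit vector $\kappa\in\mathbb R^{B+1}$ such that*

$$z_\ell^+=\kappa_0G+\sum_b\kappa_bZ_b+\frac1\mu\sum_bo_b^{\ell-1}\phi'(Z_b)X_b+O(\theta_\ell+\omega_\ell+\rho_\ell).\tag{6}$$

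The proof is in Appendix A. It uses that the first step reveals only $B$ directions on each side of every weight matrix.

**Theorem 3.7 (Chaos Survives).** *Let $a>0$ and $m\le L/2$. For every fixed unit input $x$, with high probability,*

$$\|J^+(x)\|\ge\exp(cL-Cm^2).$$

*Proof.* Let $Y$ be the main term of (6), with $(Z,X,G)$ standard Gaussian and with parameters in the compact set $|\kappa|=1$, $|o|\le2\sqrt B$. The actual overlaps lie in this set because $|\bar\xi_{\ell,b}|\le2$. Conditioning on $X$ and the signs of $Z$ shows that $Y$ has density at most $2^B$. Also $\operatorname{std}\phi(Y)\ge a\operatorname{std}Y\ge a$. By (4), the functions

$$\chi=\frac{\sqrt{\mathbb E\phi'(Y)^2}}{\operatorname{std}\phi(Y)},\qquad\tilde o_b=\frac{\mathbb E[X_b\phi(Y)]}{\operatorname{std}\phi(Y)}$$

are continuous in $(\kappa,o)$. Gaussian integration by parts gives

$$\tilde o_b=o_b\,\chi\cdot\frac{\mathbb E[\phi'(Z_b)\phi'(Y)]}{\mu\sqrt{\mathbb E\phi'(Y)^2}}.$$

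If $o=0$, then $\chi=\alpha>1$ and $\tilde o=0$. If $o\ne0$, then $Y$ takes both signs given $Z$. The Cauchy–Schwarz inequality is then strict, so $|\tilde o|<\chi|o|$.

Choose $r_1>0$ such that $\chi>1$ whenever $|o|\le r_1$. Put $r_0=\frac12r_1\min\chi$ and $N(o)=\max(|o|,r_0)$. The previous paragraph shows $\chi N(o)>|\tilde o|$. Considering $|o|\le r_1$ and $|o|>r_1$ separately shows $\chi N(o)>r_0$. By compactness,

$$\chi\ge(1+2c)\,N(\tilde o)/N(o).$$

We have $\theta_\ell\le C\alpha^{m-\ell}$. For a large constant $j$ and $m+j<\ell\le L-j$, both the error in (6) and $\|R_\ell-\mathrm{Id}\|$ are therefore as small as we need. Replace $X$ by $R_\ell^{-1/2}X$ and apply (4). Then $\chi_\ell$ and $o^\ell$ are as close as we need to $\chi$ and $\tilde o$, evaluated at $(\kappa,o^{\ell-1})$. Hence

$$\chi_\ell\ge(1+c)\,N(o^\ell)/N(o^{\ell-1}).$$

The product over these layers telescopes and is at least $c(1+c)^{L-m-2j}$. Each of the other $m+2j$ layers has $\chi_\ell\ge c/(1+\theta_\ell)$, so their product is at least $e^{-C(m^2+1)}$. Statement 2 of Proposition 3.6 completes the proof. ∎

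### 3.6. Analysis for Large Learning Rates

**Theorem 3.8 (Collapse to a Lookup Table).** *Let $a>0$ and $m\ge C$. With high probability, the following holds for all $w$ and all $x,\tilde x\in\mathcal V_w$.*

1. *The hidden features collapse: $|h_M^+(x)-h_M^+(\tilde x)|\le e^{-cQ}$.*
2. *The ELRs separate: $E_1^+(x)\le e^{-cQ}E_M^+(x)$, whenever $f^+(x)$ is defined.*
3. *If $Q\ge CL$, the whole network collapses: $|f^+(x)-f^+(\tilde x)|\le e^{-cQ}$ and $\|J^+(x)\|\le e^{-cQ}$.*

*Proof.* For later use, we prove statement 1 for all weights within operator distance $\alpha^{m/6}$ of $W_\ell^+$ in the layers $\ell\le M$. By (2), such weights equal $\theta_\ell(S_\ell+A_\ell)$ with $\|A_\ell\|\le C\alpha^{\ell-5m/6}$. Proposition 3.4 thus applies to every $x\in\mathcal V_w$, with $\ell^*=M$ and $\varepsilon=C\alpha^{-m/6}$.

For $m/3\le\ell<M$, Proposition 3.5 holds with $\zeta\le C(e^{-cm}+n^{-c})$. At least $m/7$ disjoint pairs of consecutive layers lie in this range. Every other Jacobian from layer 2 to layer $M$ has norm at most $C$. Since $m$ and $n$ are large,

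$$\|J_{M-1}\cdots J_2\|\le C^m(e^{-cm}+n^{-c})^{m/42}\le e^{-cQ}\tag{7}$$

for every starting point in $\mathcal C_w$. The first layer maps $x$ and $\tilde x$ into this convex set. The chain rule holds almost everywhere on the segment between their images. Integrating (7) along it, with $\|J_M\|\le C$, proves statement 1.

For statement 2, backpropagation gives

$$|\delta_1^+|\le\frac{\|W_M^+\|}{s_1^+}\,\|J^+_{M-1}\cdots J^+_2\|\,|\delta_M^+|\le C\alpha^{m/4}e^{-cQ}\,|\delta_M^+| .$$

The prefactor is absorbed by decreasing $c$. Scale invariance makes $S_\ell$ orthogonal to $W_\ell$, so $\|W_\ell^+\|_F^2\asymp n+\theta_\ell^2$. Hence $\|W_1^+\|_F\ge c\|W_M^+\|_F$, and the claim follows.

For statement 3, let $\ell^*\ge M$ be the last layer with $3/\theta_\ell\le\varepsilon_0$. By Proposition 3.4, the Jacobians of layers $M,\dots,\ell^*$ are bounded along all trajectories that start in $\mathcal C_w$. The image of $\mathcal V_w$ at layer $\ell^*$ therefore has diameter at most $C^{\ell^*}e^{-cQ}$.

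For $\ell>\ell^*$ we have $\|W_\ell^+\|\le C$. Proposition 3.6, applied to each $x_w$, gives $s_\ell^+\ge a/3$ along its trajectory. So the Jacobian of layer $\ell$ is bounded on a ball of constant radius around $h_{\ell-1}^+(x_w)$. If $Q/L$ is large enough, then $C^Le^{-cQ}\le e^{-cQ/2}$, and by induction the image of $\mathcal V_w$ never leaves these balls. Both bounds follow after decreasing $c$. ∎

**Corollary 3.9 (Critical Learning Rate).** *Let $a>0$ and $\log n\ge\sqrt L$. With high probability:*

1. *If $\lambda\le\alpha^{-L+c\sqrt L}$, the Jacobian after the step has norm at least $e^{cL}$ at any given input.*
2. *If $\lambda\ge\alpha^{-L+C\sqrt L}$, it has norm at most $e^{-L}$ throughout every cell.*

*Proof.* In the first case $m\le c\sqrt L$, and Theorem 3.7 applies. In the second case $Q/L$ is as large as we need, and Theorem 3.8 applies. ∎

When the top layers are overwritten as well, we can read off the signs of the table's entries.

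**Theorem 3.10 (Nearest Neighbor in One Step).** *Let $0\le a<1$. With high probability:*

1. *If $\lambda\ge C$, then $y_wf^+(x)\ge c$ for all $w$ and all $x\in\mathcal V_w$.*
2. *Suppose instead that each layer's update is rescaled to Frobenius norm $E\,\|W_\ell\|_F$, with the same $E>0$ in all layers. Then $y_wf^+(x)\ge c$ for all unit $x$ that satisfy (1) and $|\langle x_w,x\rangle|\ge C/(E\sqrt n)$.*

*Proof.* In the first case $m=L$ and $\theta_\ell\ge c\lambda\alpha^{L-\ell}$. In the second case (2) holds with $\theta_\ell\asymp E\sqrt n$. In both cases Proposition 3.4 applies with $\ell^*=L$, and $\varepsilon$ is as small as we need when $C$ is large.

In the last layer, $\hat z$ is then close to $\phi'(Z_w)X_w$, and $y_wv=\bar\xi_{L,w}$ is close to $X_w$. Therefore

$$\hat s\,y_wf^+(x)=\mathbb E\big[X_w\,\phi(\phi'(Z_w)X_w)\big]+O(e^{-cL}+n^{-c}+\varepsilon).$$

The expectation equals $(1+a)^2/4$, and $\hat s\le C$. ∎

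## 4. ELR Spread and Trainability

### 4.1. Comparison with the Scalar Model

In the model of Ali Mehmeti-Göpel and Wand (2024), one step maps each ELR $E$ to $E^+=E/(1+\lambda^2E^2)$.

**Proposition 4.1 (The Scalar Model Cannot Increase the Spread).** *For every $\lambda$, the spread after a step of this model is at most the spread before it.*

*Proof.* The derivative of $\log E^+$ with respect to $\log E$ is $(1-\lambda^2E^2)/(1+\lambda^2E^2)$, which lies in $[-1,1]$. ∎

In that model, a supercritical step only reduces the spread less than a better step would. Any true increase must come from a change in base gradients, and Theorem 3.8 identifies one.

By (3), the model's critical learning rate is $(E_1E_L)^{-1/2}\asymp\sqrt n\,\alpha^{-L/2}$. At this rate the model predicts that the spread falls from order $\alpha^L$ to order $\alpha^{L/2}$. Here $m\ge L/2$, so for $a>0$ the actual network collapses, and its spread on the cells rises to at least $\exp(cL\min(L,\log n))$.

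Subcritical warm-up starts at $(E_1E_2)^{-1/2}\asymp\sqrt n\,\alpha^{-L}$, which gives $m\asymp\min(L,\log n)$. For $a>0$, this first step leaves the network chaotic when $\log n\le c\sqrt L$ and collapses it when $\log n\ge C\sqrt L$. In deep networks of polynomial width, it is thus the subcritical rate that has the right exponential order in $L$.

Finally, statement 2 of Theorem 3.10 covers layer-wise rescaling of the kind used in LARS (You et al., 2017). Equal ELRs alone do not prevent the network from becoming a nearest-neighbor rule.

### 4.2. Loss of Information and Recovery

**Corollary 4.2 (Odd Targets Are Lost).** *Assume the situation of Theorem 3.8, statement 3. Let the input distribution be symmetric under $x\mapsto-x$ and give mass $p$ to the complement of the cells. Set $f^+=0$ where it is undefined. For every odd target $y(x)\in\{\pm1\}$, such as a halfspace through the origin,*

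$$\big|\mathbb E_x[y(x)f^+(x)]\big|\le2p+e^{-cQ}.$$

*Proof.* Each cell is symmetric, so $y$ has mean zero on it, while $f^+$ varies on it by at most $e^{-cQ}$. Outside the cells, $|f^+|\le|v|\le2$. ∎

For example, let the data be uniform on a sphere in $n_0\le n$ dimensions. When $n_0$ is large, a typical batch is nearly orthogonal. The ratio of two overlaps then has a bounded Cauchy density, and $p=O(B^2\gamma+\sqrt{n_0}\,\alpha^{-m/4})$ with an absolute constant.

**Theorem 4.3 (Collapse Persists).** *Let $a>0$. With high probability, the following holds for training that continues from $W^+$.*

1. *Let $m\ge C$, and let $\mathcal R=\mathbb E\,\mathcal L(yf(x))$ for any distribution of labeled unit inputs. Consider gradient steps of sizes $\lambda_i$ that satisfy $\mathcal R_{i+1}\le\mathcal R_i-\frac12\lambda_i\|\nabla\mathcal R_i\|_F^2$. Statement 1 of Theorem 3.8 remains true as long as $\sum_i\lambda_i\le c\,\alpha^{m/3}$.*
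2. *Let $\lambda\ge C$. Consider SGD with step sizes at most $\lambda$, on any batches whose inputs lie in the cells, with any labels $\pm1$. Statement 1 of Theorem 3.10 remains true for $c\lambda$ steps.*

*Proof.* For statement 1, we have $\mathcal R(W^+)\le C$ because $|f^+|\le2$. The weights move by at most

$$\sum_i\lambda_i\|\nabla\mathcal R_i\|_F\le\Big(2\mathcal R(W^+)\sum_i\lambda_i\Big)^{1/2}\le\alpha^{m/6}.$$

The proof of Theorem 3.8 allowed a perturbation of this size.

For statement 2, write the current weights as $\theta_\ell(S_\ell+A_\ell)$ and fix a small constant $\varepsilon_1$. Suppose that $\|A_\ell\|\le\varepsilon_1$ for all $\ell$ and $\|A_1\|\le\varepsilon_1\alpha^{-L/4}$. Then the proof of Theorem 3.10 applies.

Moreover, Proposition 3.5 gives $\|J_{\ell+1}J_\ell\|\le1$ for $C\le\ell\le L-C$. On the cells we therefore have $|\xi_\ell|\le C$ for $\ell\ge1$, and $|\delta_\ell|\le C/(\theta_\ell|k^{\ell-1}|)$. One step changes $A_\ell$ by at most $C\lambda/\theta_\ell^2\le C/\lambda$ for $\ell\ge2$. It changes $A_1$ by at most $C\alpha^{-7L/4}/\lambda$. Initially $\|A_\ell\|\le C\alpha^{\ell-L}/\lambda$, so the assumed bounds last for $c\lambda$ steps. ∎

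## 5. Discussion and Future Work

For wide layer-normalized leaky ReLU networks, we have shown that the first learning rate separates two regimes. Below the threshold, the network keeps its exponentially large Jacobian. Above it, the overwritten layers pick one example of the first batch for each input in a cell and discard almost everything else. The base gradients of the lower layers vanish, the ELR spread exceeds its initial value, and the enlarged weights protect the collapsed features from later training. The scalar model captures only the last of these effects.

The results have limits. We treat LayerNorm placed after the activation, a fixed readout and a nearly orthogonal first batch. The constants depend on the batch size, so the width must be much larger than the batch. The theorems therefore do not cover the BatchNorm experiments of Ali Mehmeti-Göpel and Wand (2024), although they reproduce the qualitative observations made there, and we have run no experiments. For ordinary ReLUs we prove the nearest-neighbor theorem but not the threshold. At polynomial width, the range of $m$ between $\sqrt L$ and $L/\log n$ remains open.

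We also do not show that avoiding the collapse is enough for successful learning. The next steps would be to extend Proposition 3.3 to BatchNorm, which couples the contests of different inputs, and to batches whose size grows with the width.

## A. Additional Proofs

Put $\beta=\sqrt{(\log n)/n}$. Since $n\ge L^3$, we have $L\beta\le n^{-c}$. Each concentration bound below fails with probability $O(n^{-5})$. We use $O(L^2)$ of them, so together they hold with probability at least $1-1/n$. Besides Bernstein's inequality and Gaussian concentration, we use two known facts.

**Gaussian conditioning** (Bolthausen, 2014; Bayati & Montanari, 2011). Let $W$ have i.i.d. centered Gaussian entries. Suppose that we observe products $Wu$ and $W^\top u'$, where each query may depend on earlier observations and on independent randomness. Let $\Pi$ and $\Lambda$ project onto the spans of the vectors $u$ and $u'$. Then $W\Pi$ and $\Lambda W$ are determined, and $\Lambda^\perp W\Pi^\perp$ has the conditional law of $\Lambda^\perp\hat W\Pi^\perp$, where $\hat W$ is an independent copy of $W$. Several independent matrices remain conditionally independent. We enlarge the probability space so that such identities hold almost surely.

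**Empirical measures** (Fournier & Guillin, 2015, Theorem 1). In fixed dimension, the expected 2-Wasserstein distance between the standard Gaussian and the empirical law of $n$ independent samples is at most $Cn^{-c}$. This distance is an $n^{-1/2}$-Lipschitz function of the samples. By Gaussian concentration, it is at most $Cn^{-c}$ with probability $1-n^{-5}$.

*Proof of Proposition 3.2.* The bounds on $\|W_\ell\|$, $\|W_\ell\|_F$ and $|v|$ are standard.

**Forward pass.** Let $K_\ell$ be the Gram matrix of the $h_{\ell,b}$, and let $\eta_\ell$ be its largest off-diagonal entry in absolute value. Given the earlier layers, the rows of $(z_{\ell,b})_b$ are independent $\mathcal N(0,K_{\ell-1})$.

For standard Gaussians $Z,Z'$ with correlation $t$, the Hermite expansion gives $\mathbb E\psi(Z)\psi(Z')=\sum_{j\ge1}\psi_j^2t^j$ with $\sum_j\psi_j^2=1$ (Daniely et al., 2016). Since $\psi$ is not linear, $\psi_1^2<1$. For $|t|\le\frac12$ the sum is therefore at most $\frac12(1+\psi_1^2)|t|$ in absolute value. Bernstein's inequality and induction give

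$$s_{\ell,b}=\sigma+O(\beta),\qquad\eta_\ell\le\eta e^{-c\ell}+C\beta .$$

They also show that

$$\pi_{\ell,bb'}=\mu^{-2}\langle\phi'(z_{\ell,b}),\phi'(z_{\ell,b'})\rangle$$

equals $1+O(\beta)$ for $b=b'$. For $b\ne b'$ it equals $(\mathbb E\phi'(Z))^2/\mu^2+O(\eta+\beta)\le1-c$. Since $v$ is independent of the features, $f(x_b)=O(\beta)$ and $r_b=1+O(\beta)$.

**Backward vectors are nearly orthogonal to the features.** Let $\Pi_\ell$ project onto the span of the $h_{\ell,b}$. We claim that

$$\Pi_\ell\bar\xi_{\ell,b}=O(\beta)\qquad(0\le\ell\le L).\tag{8}$$

For $\ell=L$, this follows from $f(x_{b'})=O(\beta)$. For $\ell<L$, let $\tau_\ell$ be the component of $h_{\ell,b'}$ orthogonal to $h_{\ell,b}$, and put $\tau_j=J_{j,b}\tau_{j-1}$ for $j>\ell$. Scale invariance gives $J_{\ell+1,b}h_{\ell,b}=0$, so $\langle h_{\ell,b'},\xi_{\ell,b}\rangle=\langle v,\tau_L\rangle$.

We have $\tau_{j-1}\perp h_{j-1,b}$. Given the earlier layers, $W_j\tau_{j-1}$ is thus $|\tau_{j-1}|$ times a standard Gaussian vector independent of $z_{j,b}$. Hence $|\tau_j|\le(\alpha+C\beta)|\tau_{j-1}|$, and $|\tau_L|\le C\alpha^{L-\ell}$. Since $v$ is independent of $\tau_L$, we get $\langle v,\tau_L\rangle=O(\beta\alpha^{L-\ell})$. As $K_\ell$ is close to the identity, (8) follows.

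**Backward pass.** Put $\bar\delta_{\ell,b}=d_{\ell,b}/(\mu r_b)$, so that $\bar\xi_{\ell-1,b}=W_\ell^\top\bar\delta_{\ell,b}$. Let $\Gamma_\ell$ be the Gram matrix of the $\bar\delta_{\ell,b}$, and put $\Gamma_{L+1}=(y_by_{b'})$. Conditioning on the forward passes gives $W_{\ell+1}\Pi_\ell^\perp=\tilde W_{\ell+1}\Pi_\ell^\perp$ with fresh copies $\tilde W_{\ell+1}$. Define

$$g_{L,b}=y_bv,\qquad g_{\ell,b}=\tilde W_{\ell+1}^\top\bar\delta_{\ell+1,b}\quad(\ell<L).$$

Given the forward passes and the backward passes down to $\bar\delta_{\ell+1}$, the rows of $(g_{\ell,b})_b$ are independent $\mathcal N(0,\Gamma_{\ell+1})$.

Assume inductively that the diagonal of $\Gamma_{\ell+1}$ is at most 2. The projection of $g_{\ell,b}$ onto $\mathbf 1$ and the features is then $O(\beta)$. Together with (8), this gives

$$\bar\xi_{\ell,b}=g_{\ell,b}+O(\beta),\qquad d_{\ell,b}=\phi'(z_{\ell,b})\,g_{\ell,b}+O(\beta).\tag{9}$$

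By Bernstein's inequality, $\Gamma_{\ell,bb'}=\pi_{\ell,bb'}\Gamma_{\ell+1,bb'}+O(\beta)$. So the diagonal of $\Gamma_\ell$ is $1+O(L\beta)$, which closes the induction. Its other entries are $O(e^{-c(L-\ell)}+\beta)$.

**Coupling.** Write row $i$ of $(z_{\ell,b})_b$ as $K_{\ell-1}^{1/2}Z^{(i)}$, and row $i$ of $(g_{\ell,b})_b$ as $\Gamma_{\ell+1}^{1/2}U^{(i)}$. By the conditional laws above, the pairs $(Z^{(i)},U^{(i)})$ can be taken to be independent standard Gaussians in $\mathbb R^{2B}$. We can therefore couple $I$ with a standard Gaussian $(Z,U)$ that is within $Cn^{-c}$ of $(Z^{(I)},U^{(I)})$.

Let $X$ be $\Gamma_{\ell+1}^{1/2}U$ with each coordinate rescaled to unit variance. Its correlation matrix $R_\ell$ satisfies the stated bound, and

$$z_{\ell,b}=Z_b+O(\eta_{\ell-1}+n^{-c}),\qquad g_{\ell,b}=X_b+O(n^{-c}).$$

The estimate for $h_{\ell,b}$ follows because $\phi$ is Lipschitz. The estimates for $\bar\xi_{\ell,b}$ and $d_{\ell,b}$ follow from (9) and (4). ∎

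*Proof of Proposition 3.6.* Let $\mathcal G$ be generated by $v$, all forward and backward vectors of the batch, and the auxiliary variables of the previous proof. It determines every $S_\ell$. Fix $\ell$, write $\Pi=\Pi_{\ell-1}$, and let $\Lambda$ project onto the span of the $d_{\ell,b}$. Gaussian conditioning gives

$$W_\ell^+=\theta_\ell S_\ell+W_\ell\Pi+\Lambda W_\ell\Pi^\perp+\Lambda^\perp\hat W_\ell\Pi^\perp,$$

where the first three terms are determined by $\mathcal G$ and the $\hat W_\ell$ are fresh independent copies.

The vector $u=h_{\ell-1}^+(x)$ depends only on $\mathcal G$ and on the $\hat W_j$ with $j<\ell$. So $\hat W_\ell\Pi^\perp u=|\Pi^\perp u|\,\hat g$ for a standard Gaussian vector $\hat g$ independent of these, and $\Lambda\hat g=O(\beta)$. Repeat the coupling of the previous proof in dimension $2B+1$, so that $\hat g=G+O(n^{-c})$. Since $K_{\ell-1}=\mathrm{Id}+O(\omega_\ell)$, there is a unit vector $\kappa$ with

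$$z_\ell^+=Y_0+\big(\theta_\ell S_\ell u+\Lambda W_\ell\Pi^\perp u\big)+O(\omega_\ell),\qquad Y_0=\kappa_0G+\sum_b\kappa_bZ_b.\tag{10}$$

**Statement 1.** The bracket in (10) lies in the span of the $d_{\ell,b}$. The standard Gaussian $Y_0$ is orthogonal to the constants and to every $\phi'(Z_b)X_b$. These last variables are centered, and their Gram matrix is

$$(\mathbb E\phi'(Z_1))^2R_\ell+\operatorname{Var}(\phi'(Z_1))\,\mathrm{Id}\succeq c\,\mathrm{Id}.$$

Hence $z_\ell^+$ has distance at least $1-C\omega_\ell\ge\frac13$ from the span of $\mathbf 1$ and the $d_{\ell,b}$. In particular, its standard deviation is at least $\frac13$. Since $|\phi(z)-\phi(z')|\ge a|z-z'|$ for real $z,z'$, we get $s_\ell^+\ge a/3$. The upper bound follows from $s_\ell^+\le\|W_\ell^+\|$.

**Statement 2.** Choose a fixed unit vector $\tau_0$ orthogonal to $x$ and all $x_b$, and put $\tau_\ell=J_\ell^+\tau_{\ell-1}$. Let $\nu_\ell$ be the distance of $\tau_\ell$ from the span of $h_\ell^+(x)$ and the $h_{\ell,b}$, so that $\nu_0=1$.

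Condition on $\mathcal G$, on the $\hat W_j$ with $j<\ell$, and on $\hat g$. This fixes $z_\ell^+$. The vector $W_\ell^+\tau_{\ell-1}$ is then a fixed vector plus $\nu_{\ell-1}\Lambda^\perp g'$, where $g'$ is a fresh standard Gaussian vector. Let $\Theta$ project onto the orthogonal complement of $\mathbf 1$, $h_\ell^+(x)$ and the $h_{\ell,b}$, and put $T=\Theta D_\ell^+\Lambda^\perp$. For some fixed vector $p$,

$$\nu_\ell\ge|\Theta\tau_\ell|=\frac{\nu_{\ell-1}}{s_\ell^+}\,|p+Tg'| .$$

The function $g'\mapsto|p+Tg'|$ is $n^{-1/2}$-Lipschitz for the Euclidean norm. Its mean square is at least $\|T\|_F^2/n\ge|\phi'(z_\ell^+)|^2-(2B+2)/n$. Gaussian concentration and $|\phi'(z_\ell^+)|\ge a$ give $\nu_\ell\ge(1-C\beta)\chi_\ell\,\nu_{\ell-1}$. The statement follows from $\|J^+(x)\|\ge\nu_L$ and $(1-C\beta)^L\ge\frac12$.

**Statement 3.** We have $\theta_\ell S_\ell u=O(\theta_\ell)$. By (8),

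$$\langle\bar\delta_{\ell,b},W_\ell\Pi^\perp u\rangle=\langle\bar\xi_{\ell-1,b},\Pi^\perp u\rangle=o_b^{\ell-1}+O(\beta).$$

The Gram matrix computed in statement 1 shows that $\Gamma_\ell\succeq c\,\mathrm{Id}$ and $\Gamma_\ell=\mathrm{Id}+O(\omega_\ell+\rho_\ell)$. Therefore

$$\Lambda W_\ell\Pi^\perp u=\frac1\mu\sum_bo_b^{\ell-1}\phi'(Z_b)X_b+O(\omega_\ell+\rho_\ell).$$

Substituting into (10) gives (6). ∎
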